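# How far can the fully adapted particle filter be improved without looking ahead?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pitt et al. (2012) find that full adaptation can greatly reduce the number of particles needed in particle Markov chain Monte Carlo, especially when the signal to noise ratio is high. We bound the further gain available from any on-line filter, meaning one that places its particles without using future observations and is unbiased on path space. All results are averages over data generated by the model. First, in every state space model with $T$ observations, the stationary log likelihood errors $z$ of an on-line filter with $N$ particles and $z_F$ of the fully adapted filter with $M$ particles and multinomial resampling can be coupled so that $E\exp(z_F-z)\le\{1+(N-1)/M\}^T$. Hence, up to one unit of mean error, no on-line filter saves more than a factor of $T$ in particles. Second, the inequality is attained, and an ordinary auxiliary particle filter saves a factor of order $T/\log^3T$ in a fixed model. Third, for smooth stationary signals that are not invertible, every on-line filter needs a power of $1/\tau$ particles as the measurement noise $\tau$ vanishes. Fourth, for Gaussian ARMA signals we find the exact trade-off between that power and the error per observation.

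**Keywords:** Auxiliary particle filter; Invertibility; Lower bounds; Simulated likelihood.

## 1 Introduction

This article studies how accurately a likelihood can be estimated with a given number of particles. That accuracy governs the cost of particle Markov chain Monte Carlo (PMCMC). We build on Pitt et al. (2012), who describe the fully adapted filter as the most efficient auxiliary particle filter for estimating the likelihood. They also report that it improves as the measurement noise decreases. Their support for these statements is a one-step argument and a set of simulations. We determine how far the statements hold over a whole series, for data generated by the model.

Our first contribution compares full adaptation with all on-line filters. A competing filter may use any proposal, any resampling scheme, dependent random numbers and unlimited computation. We require only that its particles for time $t$ do not depend on later observations, and that its weighted paths are unbiased. Theorem 1 shows that the fully adapted filter, given $T$ times as many particles, has a mean log likelihood error at most one unit larger. No mixing, boundedness or smoothness is assumed. Corollary 2 gives a corresponding bound on the acceptance rate of a full PMCMC scheme with any parameter proposal.

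The second contribution shows that this comparison is sharp. The inequality in Theorem 1 is attained for all $N$, $M$ and $T$. There is also a fixed model in which an auxiliary particle filter needs $O(T)$ particles, while the fully adapted filter needs at least order $T^2/\log^3T$.

The third contribution concerns a stationary signal observed with Gaussian noise of standard deviation $\tau\to0$. Under moment conditions, the error per observation of the fully adapted filter vanishes when the past signals determine the state. The signals used by Pitt et al. (2012) have this property. If instead the state improves on the forecast made from past signals, and the state recursion is smooth, then no on-line filter with $\tau^{-o(1)}$ particles has a smaller limiting error per observation than one fully adapted particle. This happens for some EGARCH models, a family that Pitt et al. suggest as an extension.

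The fourth contribution solves the small noise problem for Gaussian ARMA signals in their usual state space form. Each factor of $1/\tau$ in the number of particles removes the effect of one non-invertible moving average root, starting with the worst. The fully adapted filter attains this bound.

Full adaptation is due to Pitt & Shephard (1999). Its classical justification concerns the variance of the importance weights (Doucet et al., 2000; Snyder et al., 2015). Johansen & Doucet (2008) show that it can nevertheless be worse than the standard filter for a filtering expectation, and Bon & Lee (2025) give modifications with ordered asymptotic variances. Douc et al. (2009) and Chraibi et al. (2018) optimize the selection weights, and Whiteley & Lee (2014) optimize a change of law of the particle system. When applied to the whole likelihood, these optima use future observations. Golowich et al. (2026) prove a worst-case lower bound, nearly logarithmic in the horizon, for myopic particle methods. Small measurement noise is studied by Agapiou et al. (2017) for one filtering step and by Zhumekenov et al. (2026) for particular filters. We know of no earlier comparison of full adaptation with all on-line filters that holds model by model.

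Several of our tools are known. Lemma 2 is a version of the expansions of Cérou et al. (2011) and Andrieu et al. (2018). Averaging fractional moments over data from the model is a device used by Lindsten et al. (2015). The main new step is Lemma 1, which bounds every term of the expansion by the error of an arbitrary competitor. Proofs are in the Appendix.

## 2 Simulated likelihoods and their error

### 2.1 On-line filters

We suppress the parameter $\theta$ except in Section 3.2. The initial state has law $p(dx_0)$. Given the past, $y_t$ has density $p(y_t|x_{t-1})$ with respect to a $\sigma$-finite measure, and then $x_t$ has law $p(dx_t|x_{t-1},y_t)$. The spaces are standard Borel and the kernels may depend on $t$. This includes the usual state space model. Write $y=y_{1:T}$ and $x=x_{0:T-1}$, and let $u$ denote the random numbers used by an estimator.

**Definition 1.** An *on-line filter with $N$ particles* consists of

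(a) points $x_t^i$, for $0\le t<T$ and $1\le i\le N$, where $x_t^i$ is a function of $(u,y_{1:t})$;

(b) weights $w^{\mathbf i}\ge0$, for $\mathbf i=(i_0,\dots,i_{T-1})\in\{1,\dots,N\}^T$, which are arbitrary functions of $(u,y)$.

With $x^{\mathbf i}=(x_0^{i_0},\dots,x_{T-1}^{i_{T-1}})$, we require that for almost every $y$ and all measurable $\varphi\ge0$,

$$E_u\sum_{\mathbf i}w^{\mathbf i}\varphi(x^{\mathbf i})=p(y)\,E\{\varphi(x)|y\}.\tag{1}$$

The simulated likelihood is $\widehat p(y)=\sum_{\mathbf i}w^{\mathbf i}$.

Property (1) is what allows PMCMC to sample the states together with the parameters (Andrieu et al., 2010). It holds for the general auxiliary particle filter in Algorithm 2 of Pitt et al. (2012), with the weights placed on the ancestral lines. Its usual proof needs only the marginal law of each new particle and its ancestor. It therefore also covers stratified resampling and randomized sequential quasi-Monte Carlo (Gerber & Chopin, 2015).

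The *fully adapted filter* with $M$ particles starts from independent draws from $p(dx_0)$. At time $t$, each particle independently picks an ancestor $j$ with probability proportional to $p(y_t|x_{t-1}^j)$ and is drawn from $p(dx_t|x_{t-1}^j,y_t)$. Its simulated likelihood is

$$\prod_{t=1}^T\frac1M\sum_{j=1}^Mp(y_t|x_{t-1}^j).$$

If a factor is zero, the estimate is zero and the later particles are arbitrary.

### 2.2 Measuring the error

Put $W=\widehat p(y)/p(y)$ and $z=\log W$. Let $P$ be the law under which $y$ comes from the model and $u$ is independent of $y$. Define $\Pi$ by $d\Pi=W\,dP$. Under $\Pi$, the data still follow the model. The law of $z$ given $y$ is then its stationary law in PMCMC, which Pitt et al. call the posterior of $z$.

Our measure of error is

$$K=E_\Pi(z)=E_P(W\log W)\in[0,\infty].$$

We write $K_F(M)$ for its value under full adaptation. For Gaussian error with variance $\sigma^2$ we have $K=\sigma^2/2$, so the rule $\sigma=0.92$ of Pitt et al. corresponds to $K=0.42$. Unlike the variance of $z$, the quantity $K$ remains meaningful when the estimate can be zero. It is the divergence that Chatterjee & Diaconis (2018) relate to the sample size needed in importance sampling.

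It also bounds the inefficiency factor IF of the idealized sampler of Pitt et al., in which $\theta$ is proposed from its posterior and the law of $z$ does not depend on $\theta$. The proof of their Lemma 4 gives, without normality,

$$\mathrm{IF}=2E_\Pi\{1/a(W)\,|\,y\}-1,\qquad a(w)=E_\Pi\{1/\max(w,W)\,|\,y\}.$$

Let $m_2=E_P(W^2|y)=E_\Pi(W|y)\ge1$. Since $1/(w+m_2)\le a(w)\le1/w$, we have $2m_2-1\le\mathrm{IF}\le4m_2-1$; see also Sherlock (2024). By Jensen's inequality,

$$K\le E\log m_2\le E\log\mathrm{IF}\le\log4+E\log m_2.\tag{2}$$

## 3 Comparing an on-line filter with the fully adapted filter

### 3.1 The comparison inequality

For $0\le v<t\le T$, let

$$r_{v,t}(x_v)=\frac{p(y_{v+1:t}|x_v)}{p(y_{v+1:t}|y_{1:v})}.$$

This ratio compares the forecast made from the state with the forecast made from past data. For a set $S=\{t_1<\dots<t_m\}\subseteq\{0,\dots,T-1\}$, put $t_{m+1}=T$ and

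$$R_S(x)=\prod_{j=1}^m r_{t_j,t_{j+1}}(x_{t_j}),\qquad R_\emptyset=1.$$

The next two lemmas show that these products control the error of every on-line filter from below and that of the fully adapted filter from above.

**Lemma 1.** *For an on-line filter with $N$ particles, $\Pi$ can be extended to include a path $x$ such that $(x,y)$ follows the model and, for every $S$,*

$$E_\Pi\{R_S(x)/W\}\le N^{|S|}.$$

**Lemma 2.** *Let $(x,y)$ follow the model. Using $(x,y)$ and independent random numbers, one can generate a variable $z_F$ whose law given $y$ is the stationary law of the error of the fully adapted filter with $M$ particles, and which satisfies*

$$E(e^{z_F}|x,y)=\sum_SM^{-|S|}(1-1/M)^{T-|S|}R_S(x).$$

**Theorem 1.** *Consider any model of Section 2.1, any on-line filter with $N$ particles, and any $M\ge1$. Let $y$ follow the model. The errors $z$ and $z_F$ can be constructed jointly, each with its stationary law given $y$, so that*

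$$E\exp(z_F-z)\le\Big(1+\frac{N-1}{M}\Big)^T.\tag{3}$$

The inequalities of Jensen and Markov give the following consequence.

**Corollary 1.** *In the setting of Theorem 1,*

$$K_F(M)\le K+\frac{T(N-1)}{M},\qquad \Pr\Big\{z_F>z+\frac{T(N-1)}M+a\Big\}\le e^{-a}\quad(a>0).$$

Three cases are worth noting.

- For $N=1$, we obtain $K_F(M)\le K$. Thus the one-step optimal proposal minimizes $K$ over the whole series among on-line filters with one particle.
- For $M=TN$, we obtain $K_F(M)\le K+1$.
- For $M\ge N/\delta$, the error per observation of the fully adapted filter exceeds that of the competitor by at most $\delta$, however long the series is.

### 3.2 Consequences for a full PMCMC

Suppose that $\theta$ is drawn from a proper prior and $y$ from $p(y|\theta)$. Given $y$, the parameter is then a draw from the posterior $\pi(\theta)$. Averaging Theorem 1 over the prior therefore describes the parameter values that a stationary PMCMC chain visits.

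Consider any proposal density $q(\theta^*|\theta)$, which may depend on $y$, and any function $\psi(\theta,\theta^*)$ with values in $[0,1]$. Define

$$A=E\big[\psi(\theta,\theta^*)\,1\{\theta^*\text{ is accepted}\}\big],$$

where the chain is stationary and $y$ has its prior predictive law. Taking $\psi=1$ gives the mean acceptance rate. Taking $\psi=\{\varphi(\theta)-\varphi(\theta^*)\}^2$, with $0\le\varphi\le1$, gives a mean squared jump.

**Corollary 2.** *Let $A$ refer to an on-line filter with $N$ particles and $A_F$ to the fully adapted filter with $M$ particles, with the same $q$ and $\psi$. Then*

$$A_F\ge\frac{A^2}{2}\Big(1+\frac{N-1}M\Big)^{-T}.$$

This result needs none of the three idealizations in Pitt et al. (2012), namely a perfect proposal, a constant error variance and Gaussian errors.

### 3.3 Sharpness

Both examples have independent discrete states and $y_t=x_{t-1}$. They take the usual state space form if $(x_{t-1},x_t)$ is used as the state.

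**Theorem 2.** *(i) For all $N$, $M$ and $T$, there are a model and an on-line filter with $N$ particles for which every coupling gives equality in (3).*

*(ii) Let $x_0=2$, and let $x_1,x_2,\dots$ be independent with probabilities $p_j\propto j^{-2}(\log j)^{-3}$, $j\ge2$. Put $B=(\sum_j\sqrt{p_j})^2<\infty$. There is an auxiliary particle filter with multinomial resampling for which*

$$K\le BT/N,\qquad E(\mathrm{IF})\le4e^{BT/N}.$$

*If $T\to\infty$ and $M=o(T^2/\log^3T)$, then the fully adapted estimate is zero with probability tending to one, and $K_F(M)\to\infty$.*

In Part (ii), a likelihood evaluation with bounded error takes $O(T^2)$ particle moves with the better filter, and at least order $T^3/\log^3T$ with full adaptation. Corollary 1 shows that $O(T^3)$ is enough for the latter.

## 4 Performance when the signal to noise ratio is high

This section considers

$$y_t=s_t+\tau\varepsilon_t,\qquad s_t|x_{t-1}\sim f(\cdot|x_{t-1}),\qquad x_t=F(x_{t-1},s_t).\tag{4}$$

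Here $s_t\in\mathbb R$, $x_t\in\mathbb R^d$, and $f$ is a Lebesgue density. The $\varepsilon_t$ are independent standard normal variables, independent of the signal and the states. Neither $f$ nor $F$ depends on $\tau$.

Put $L=\log(1/\tau)$. Limits are taken with

$$\tau\to0,\qquad T/L\to\infty,\qquad(\log N)/L\to\alpha\in[0,\infty),\tag{5}$$

so that $N=\tau^{-\alpha+o(1)}$. The filters may depend on $\tau$ and $T$. We write $h$ for differential entropy, $I$ for mutual information and $a_+=\max(a,0)$.

### 4.1 Nonlinear signals

**Assumption 1.** *The process $(x_t,s_t)$ is stationary and ergodic, with $Es_1^2<\infty$ and $E|\log f(s_1|x_0)|<\infty$.*

Let $\bar h=\lim_m h(s_{m+1}|s_{1:m})$ be the entropy rate of the signal, and define

$$\Delta=\bar h-h(s_1|x_0)=I(x_0;s_1\,|\,s_0,s_{-1},\dots).$$

Then $0\le\Delta<\infty$. We have $\Delta=0$ if the state is a function of the current and past signals, as it is for autoregressions, mixtures of autoregressive experts and stationary GARCH(1,1) models. We say that the signal is *not invertible* if $\Delta>0$.

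**Assumption 2.** *The map $F$ is defined on $\mathbb R^d\times\mathbb R$ and is differentiable in $x$. There is a function $C(x,s)\ge\max\{1,\|\partial_xF(x,s)\|\}$ with $E\log C(x_0,s_1)<\infty$ such that*

$$|F(x+e,s+v)-F(x,s)-\partial_xF(x,s)e|\le C(x,s)(|e|^2+|v|)$$

*whenever $|e|,|v|\le1/C(x,s)$.*

Put $D_t=\partial_xF(x_{t-1},s_t)$. By Furstenberg & Kesten (1960), $n^{-1}(\log\|D_n\cdots D_1\|)_+$ converges almost surely to a constant $\lambda\in[0,\infty)$. It also converges in mean, because it is dominated by the ergodic averages of $\log C$. This constant measures the instability of the recursion that reconstructs the state from the signal.

**Theorem 3.** *Suppose that Assumption 1 and (5) hold.*

*(i) The fully adapted filter satisfies $\limsup K_F(N)/T\le\Delta$.*

*(ii) If Assumption 2 also holds, every on-line filter with $N$ particles satisfies*

$$\liminf K/T\ge\Delta-\alpha\lambda.$$

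When $\alpha=0$, the best attainable error per observation is therefore exactly $\Delta$, and one fully adapted particle attains it. When $\alpha\lambda<\Delta$, equation (2) shows that $E\log\mathrm{IF}$ grows at least linearly in $T$ for every on-line filter.

**EGARCH model observed with noise.** Let $s_t=e^{x_{t-1}/2}\eta_t$ and $x_t=\omega+\beta x_{t-1}+b|\eta_t|$, where the $\eta_t$ are independent standard normal variables. Suppose that $|\beta|<1$, $b\ne0$ and $\beta b\le0$. Then

$$F(x,s)=\omega+\beta x+b|s|e^{-x/2}.$$

The stationary model satisfies both assumptions, with $C$ a multiple of $(1+|s|)(1+e^{-x/2})$. Here $\lambda=(E\log|\beta-b|\eta_1|/2|)_+$, the positive part of the stability coefficient of Sorokin (2011).

The Appendix verifies that $\Delta\ge\lambda$, so the lower bound is at least $(1-\alpha)\lambda$. For example, $(\beta,b)=(0.98,-0.1)$ gives $\lambda\approx0.019$. This value of $b$ is not typical of financial returns. It does show that the small noise behavior of the GARCH example does not extend to the whole EGARCH family.

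### 4.2 ARMA plus noise model

Let $s_t$ be the stationary solution of

$$s_t-\sum_{j=1}^pa_js_{t-j}=\eta_t+\sum_{j=1}^qb_j\eta_{t-j},$$

with independent standard normal $\eta_t$. We take $p\ge1$, allowing zero coefficients. Suppose that $a(w)=1-\sum a_jw^j$ has no zeros with $|w|\le1$. The state is $x_t=(s_{t-p+1:t},\eta_{t-q+1:t})$, of dimension $d=p+q$.

Factor the moving average polynomial as $b(w)=1+\sum b_jw^j=\prod_j(1-\zeta_jw)$. Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the positive values of $\log|\zeta_j|$, counted with multiplicity. Define

$$\Lambda(\alpha)=\sum_{j=1}^k\lambda_j\min\{1,(j-\alpha)_+\}.$$

This function decreases with slope $-\lambda_j$ on $[j-1,j]$ and is zero for $\alpha\ge k$.

**Theorem 4.** *For the ARMA plus noise model:*

*(i) Under (5), every on-line filter with $N$ particles satisfies $\liminf K/T\ge\Lambda(\alpha)$.*

*(ii) Under (5) with $\alpha>0$, the fully adapted filter satisfies*

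$$K_F(N)/T\to\Lambda(\alpha),\qquad T^{-1}E\log\mathrm{IF}\to\Lambda(\alpha).$$

*(iii) Suppose that no $\zeta_j$ has modulus one. There is a constant $C$, depending only on the ARMA coefficients, such that the fully adapted filter has $E\log\mathrm{IF}\le C$ whenever $\tau\le1$, $T\ge8$ and $N\ge C\tau^{-k}T(\log T)^{d/2}$.*

The critical number of particles is thus $\tau^{-k+o(1)}$, although there is only one shock and one observation per period.

The requirement depends on the representation of the signal. The signals $2\eta_t+\eta_{t-1}$ and $\eta_t+2\eta_{t-1}$ give the same likelihood. For the first, one fully adapted particle has $K/T\to0$. For the second, the best attainable limit is $(1-\alpha)_+\log2$.

## 5 Conclusions

Full adaptation is not the best on-line way of estimating the likelihood, but its loss is bounded in every correctly specified model. A factor of $T$ in the number of particles recovers all but one unit of mean error, and this factor cannot be replaced by a smaller power of $T$. Once the fully adapted filter needs more than polynomially many particles in $T$ to keep its mean error bounded, so does every on-line filter. One must then look ahead, change the state representation, or give up property (1).

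The results have three limitations. They are averages over data from the model and do not cover misspecification. Theorem 1 does not compare inefficiency factors, which depend on the extreme upper tail of the error. Finally, for nonlinear signals with $\Delta>0$ and $\alpha>0$, Theorem 3 gives bounds and not an exact formula.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., & Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* **32**, 405–431.

Andrieu, C., Doucet, A., & Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society, Series B* **72**, 269–342.

Andrieu, C., Lee, A., & Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* **24**, 842–872.

Bon, J. J. & Lee, A. (2025). Knots and variance ordering of sequential Monte Carlo algorithms. arXiv:2510.01901.

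Cérou, F., Del Moral, P., & Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Annales de l'Institut Henri Poincaré B* **47**, 629–649.

Chatterjee, S. & Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* **28**, 1099–1135.

Chraibi, H., Dutfoy, A., Galtier, T., & Garnier, J. (2018). Optimal potential functions for the interacting particle system method. arXiv:1811.10450.

Douc, R., Moulines, E., & Olsson, J. (2009). Optimality of the auxiliary particle filter. *Probability and Mathematical Statistics* **29**, 1–28.

Doucet, A., Godsill, S., & Andrieu, C. (2000). On sequential Monte Carlo sampling methods for Bayesian filtering. *Statistics and Computing* **10**, 197–208.

Furstenberg, H. & Kesten, H. (1960). Products of random matrices. *Annals of Mathematical Statistics* **31**, 457–469.

Gerber, M. & Chopin, N. (2015). Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society, Series B* **77**, 509–579.

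Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., & Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

Johansen, A. M. & Doucet, A. (2008). A note on auxiliary particle filters. *Statistics and Probability Letters* **78**, 1498–1504.

Lindsten, F., Douc, R., & Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. *Scandinavian Journal of Statistics* **42**, 775–797.

Pitt, M. K. & Shephard, N. (1999). Filtering via simulation: auxiliary particle filters. *Journal of the American Statistical Association* **94**, 590–599.

Pitt, M. K., Silva, R. S., Giordani, P., & Kohn, R. (2012). On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. *Journal of Econometrics* **171**, 134–151. Numbering follows the version of October 6, 2011.

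Posner, E. C. (1975). Random coding strategies for minimum entropy. *IEEE Transactions on Information Theory* **21**, 388–391.

Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis–Hastings algorithms. arXiv:2411.10785.

Snyder, C., Bengtsson, T., & Morzfeld, M. (2015). Performance bounds for particle filters using the optimal proposal. *Monthly Weather Review* **143**, 4750–4761.

Sorokin, A. (2011). Non-invertibility in some heteroscedastic models. arXiv:1104.3318.

Whiteley, N. & Lee, A. (2014). Twisted particle filters. *Annals of Statistics* **42**, 115–141.

Yamamoto, T. (1967). On the extreme values of the roots of matrices. *Journal of the Mathematical Society of Japan* **19**, 173–178.

Zhumekenov, A., Beskos, A., Crisan, D., Jasra, A., & Kantas, N. (2026). Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411.

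## 6 Appendix

### 6.1 Proofs for Section 3

*Proof of Lemma 1.* Give $(u,y,\mathbf i)$ the law $\{w^{\mathbf i}/p(y)\}P(du,dy)$, and set $x=x^{\mathbf i}$. Summing over $\mathbf i$ gives $\Pi$. By (1), the pair $(x,y)$ follows the model.

The ratios $w^{\mathbf i}/\widehat p(y)$ sum to one when $W>0$. Therefore

$$E_\Pi\frac{R_S(x)}W=E_P\Big[1\{W>0\}\sum_{\mathbf i}\frac{w^{\mathbf i}}{\widehat p(y)}R_S(x^{\mathbf i})\Big]\le E_P\max_{\mathbf i}R_S(x^{\mathbf i})\le E_P\prod_{j=1}^mU_j,$$

where $U_j=\sum_{i=1}^Nr_{t_j,t_{j+1}}(x^i_{t_j})$.

Let $\mathcal F_t=\sigma(u,y_{1:t})$. Under $P$, the conditional density of $y_{v+1:t}$ given $\mathcal F_v$ is $p(y_{v+1:t}|y_{1:v})$. Since $x_v^i$ is $\mathcal F_v$-measurable,

$$E_P\{r_{v,t}(x_v^i)|\mathcal F_v\}\le\int p(y_{v+1:t}|x_v^i)\,dy_{v+1:t}=1.$$

Thus $E_P(U_j|\mathcal F_{t_j})\le N$, while $U_1,\dots,U_{j-1}$ are $\mathcal F_{t_j}$-measurable. Conditioning successively for $j=m,\dots,1$ gives the bound $N^m$. □

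*Proof of Lemma 2.* We use the conditional particle filter of Andrieu et al. (2010). Fix $y$ and run the fully adapted filter to time $T-1$. Select a particle with probability proportional to $p(y_T|x_{T-1}^i)$ and trace its ancestral line.

Multiply the joint law of all these variables by $W$. The sums $\sum_jp(y_t|x_{t-1}^j)$ in the denominators of the $T$ selection probabilities along the line cancel against the simulated likelihood. The factors belonging to the line reduce to $M^{-T}p(dx|y)$, and all other factors are unchanged.

Hence, under $\Pi$, the labels of the line are uniform and its path $x$ has law $p(dx|y)$. Given the line, the other $M-1$ particles at each time are generated by the usual rule. Define $z_F$ by running this conditional filter with the given path $x$.

Let $Q_t(x',dx'')=p(y_t|x')p(dx''|x',y_t)$. For the conditional filter, define

$$\mu_t(\varphi)=E\Big\{\widehat p(y_{1:t})\frac1M\sum_i\varphi(x_t^i)\,\Big|\,x,y\Big\},$$

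where $\widehat p(y_{1:t})$ is the product of the first $t$ likelihood factors and $\widehat p(y_{1:0})=1$. Separating the fixed particle from the others gives

$$\mu_0=\frac1M\delta_{x_0}+\Big(1-\frac1M\Big)p(dx_0),\qquad\mu_t=\frac1M\mu_{t-1}(Q_t1)\,\delta_{x_t}+\Big(1-\frac1M\Big)\mu_{t-1}Q_t.$$

Also, $E\{\widehat p(y)|x,y\}=\mu_{T-1}(Q_T1)$. Expand the recursion, and let $S$ be the set of times at which the first term is chosen. The contribution of $S$ is

$$M^{-|S|}(1-1/M)^{T-|S|}\,p(y_{1:t_1})\prod_{j=1}^mp(y_{t_j+1:t_{j+1}}|x_{t_j}),$$

with $t_1=T$ if $S$ is empty. Dividing by $p(y)$ gives the result. □

*Proof of Theorem 1.* Generate $(u,y,x)$ as in Lemma 1. Then generate $z_F$ from $(x,y)$ as in Lemma 2, with fresh random numbers. Both errors have the required laws, and

$$
\begin{aligned}
Ee^{z_F-z}&=\sum_SM^{-|S|}\Big(1-\frac1M\Big)^{T-|S|}E_\Pi\frac{R_S(x)}W\\
&\le\sum_S\Big(\frac NM\Big)^{|S|}\Big(1-\frac1M\Big)^{T-|S|}=\Big(1+\frac{N-1}M\Big)^T.\qquad\square
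\end{aligned}
$$

*Proof of Corollary 2.* Let $C$ be the right side of (3), and let $\nu_{\theta,y}$ be the coupled law of $(z,z_F)$ given $(\theta,y)$. Define a measure $\mu$ by weighting

$$p(y)\,dy\,d\theta\,d\theta^*\,\nu_{\theta,y}(dz,dz_F)\,\nu_{\theta^*,y}(dz^*,dz_F^*)$$

by the factor

$$\min\{\pi(\theta)q(\theta^*|\theta)e^{-z^*},\ \pi(\theta^*)q(\theta|\theta^*)e^{-z}\}.$$

Here $p(y)$ is the prior predictive density. Apart from zero estimates, which are rejected, the proposal law of $z^*$ is $e^{-z^*}$ times its stationary law. The Metropolis–Hastings formula therefore gives $A=\int\psi\,d\mu$.

The same formula with $z_F$ and $z_F^*$ inside the minimum gives $A_F$. Put $\xi=z_F-z$ and $\xi^*=z_F^*-z^*$. Then

$$A_F\ge\int\psi\,e^{-\max(\xi,\xi^*)}\,d\mu.$$

Bound the minimum by its first term. Since $\int e^{-z^*}d\nu_{\theta^*,y}\le1$ and $p(y)\pi(\theta)=p(\theta)p(y|\theta)$, Theorem 1 gives $\int e^\xi d\mu\le C$. By symmetry, $\int e^{\xi^*}d\mu\le C$. The Cauchy–Schwarz inequality now yields

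$$A^2\le A_F\int\psi\,e^{\max(\xi,\xi^*)}\,d\mu\le2CA_F.\qquad\square$$

*Proof of Theorem 2.* For Part (i), let all the states be independent and uniform on $\{1,\dots,N\}$. Take $x_t^i=i$ and $w^{\mathbf i}=p(x=\mathbf i,y)$. This is an on-line filter with $z=0$.

For the fully adapted filter, $W=\prod_{t=0}^{T-1}(NH_t/M)$, where $H_t$ counts the particles at time $t$ that equal $y_{t+1}$. Under $P$, the $H_t$ are independent binomial variables with parameters $M$ and $1/N$. Hence

$$Ee^{z_F}=E_PW^2=\{1+(N-1)/M\}^T.$$

For Part (ii), put $q_j=\sqrt{p_j/B}$. Use the first stage weights $1\{x_{t-1}=y_t\}$. Propose the new state from $q$ at times $t<T$, and from $p$ at time $T$. The second stage weights are $p/q$ before time $T$ and one at time $T$. The product in equation (21) of Pitt et al. (2012) then gives

$$W=\prod_{t=1}^{T-1}\frac{H_t}{Nq_{y_{t+1}}},$$

where, given $y$, the $H_t$ are independent binomial variables with parameters $N$ and $q_{y_{t+1}}$. Since $\sum_jp_j/q_j=B$, we have $E_PW^2\le(1+B/N)^{T-1}$. The bounds on $K$ and IF follow from Section 2.2.

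The fully adapted filter draws its new states independently from $p$. Hence

$$P(W>0)\le\{E\min(1,Mp_{x_1})\}^{T-1}.$$

Write $p_j=cj^{-2}(\log j)^{-3}$. Fix $\epsilon>0$ and put $j_T=\lceil\epsilon T/\log^3T\rceil$. Then $Mp_{j_T}\to0$ and $T\Pr(x_1\ge j_T)\to c/\epsilon$. It follows that $\limsup P(W>0)\le e^{-c/\epsilon}$, and we let $\epsilon\to0$. Finally, $K_F(M)\ge-\log E_\Pi(1/W)=-\log P(W>0)$. □

### 6.2 Proofs for nonlinear signals

We first record a consequence of Lemma 1 for model (4). Put

$$I_{v,t}=E\log r_{v,t}(x_v)=I(x_v;y_{v+1:t}|y_{1:v}).$$

This is finite and nondecreasing in $t$. Conditioning additionally on $s_{1:t-1}$ and $\varepsilon_{1:t}$ shows that $h(y_t|y_{1:t-1})\ge\bar h$. By stationarity,

$$I_{v,v+n}\ge n\bar h-h(y_{1:n}|x_0).$$

Lemma 1 and Jensen's inequality give $K\ge E\log R_S-|S|\log N$. Take $S$ to be the multiples of $n$ in $[0,T-n]$. Every on-line filter then satisfies

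$$K\ge\lfloor T/n\rfloor\{n\bar h-h(y_{1:n}|x_0)-\log N\}.\tag{6}$$

We also use the fact that relative entropy, and hence mutual information, is lower semicontinuous under weak convergence (Posner, 1975).

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. Define $\widehat x_0=x_0$ and $\widehat x_j=F(\widehat x_{j-1},y_j)$. If $c>0$, $c\lambda<1$ and $n=\lfloor cL\rfloor$, then $\max_{j\le n}|\widehat x_j-x_j|\to0$ in probability as $\tau\to0$.*

*Proof.* Choose $\delta>0$ with $c(\lambda+8\delta)\le1$, so that $\tau e^{(\lambda+8\delta)n}\le1$. Write $C_j=C(x_{j-1},s_j)$. Choose $m$ such that

$$G_r=m^{-1}(\log\|D_{r+m}\cdots D_{r+1}\|)_+$$

has mean at most $\lambda+\delta/2$. Cut a matrix product into blocks of length $m$, and average over the $m$ possible offsets. For $0\le i\le j\le n$, this gives

$$\log\|D_j\cdots D_{i+1}\|\le\sum_{r=i}^{j-1}G_r+2m\max_{r\le n}\log C_r.$$

By the ergodic theorem, almost surely the maximum is $o(n)$ and the sum is $(j-i)EG_0+o(n)$, uniformly in $i$ and $j$. Thus, with probability tending to one, the following hold for all these indices:

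$$\|D_j\cdots D_{i+1}\|\le e^{\lambda(j-i)+\delta n},\qquad C_j\le e^{\delta n},\qquad|\varepsilon_j|\le e^{\delta n}.$$

On this event we show by induction that $e_j=\widehat x_j-x_j$ satisfies $|e_j|\le\tau e^{\lambda j+4\delta n}$. Suppose that this holds before time $j$. For $i\le j$, both $|e_{i-1}|$ and $\tau|\varepsilon_i|$ are then at most $e^{-4\delta n}\le1/C_i$. Moreover, $|e_{i-1}|^2\le\tau e^{\lambda i}$. Assumption 2 gives

$$|e_j|\le\sum_{i=1}^j\|D_j\cdots D_{i+1}\|\,C_i(|e_{i-1}|^2+\tau|\varepsilon_i|)\le2n\tau e^{\lambda j+3\delta n}.$$

This closes the induction once $2n\le e^{\delta n}$. Hence $\max_{j\le n}|e_j|\le e^{-4\delta n}$ on the event. □

*Proof of Theorem 3.* For Part (i), Corollary 1 with a one-particle competitor gives $K_F(N)\le K_F(1)$. With one particle the estimate is $\prod_tp(y_t|x_{t-1})$, and under $\Pi$ the path and the data follow the model. Therefore

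$$K_F(1)=\sum_{t=1}^T\{I(x_0;y_1)-I(y_{1:t-1};y_t)\}.$$

Every term is at most $I(x_0;s_1)$. For fixed $m$ and $t>m$, the term is at most $I(x_0;s_1)-I(y_{1:m};y_{m+1})$. Lower semicontinuity gives

$$\limsup K_F(N)/T\le h(s_{m+1}|s_{1:m})-h(s_1|x_0).$$

Letting $m\to\infty$ proves Part (i).

For Part (ii), take $c$ and $n$ as in Lemma 3. Since $\widehat x_{j-1}$ is a function of $(x_0,y_{1:j-1})$,

$$h(y_j|x_0,y_{1:j-1})\le h(y_j)-I(\widehat x_{j-1};y_j).$$

Along any sequence $\tau\to0$ with $j=j(\tau)\le n$, Lemma 3 shows that $(\widehat x_{j-1},y_j)$ converges in law to $(x_0,s_1)$. Thus $\liminf I(\widehat x_{j-1};y_j)\ge I(x_0;s_1)$.

Also, $\limsup h(y_1)\le h(s_1)$. This follows because $Ey_1^2\to Es_1^2$ and relative entropy with respect to the standard normal law is lower semicontinuous. Hence

$$h(y_j|x_0,y_{1:j-1})\le h(s_1|x_0)+o(1)$$

uniformly in $j\le n$. Summing gives $n\bar h-h(y_{1:n}|x_0)\ge n\{\Delta-o(1)\}$. By (6), $\liminf K/T\ge\Delta-\alpha/c$. Now let $c$ increase to $1/\lambda$, or to infinity if $\lambda=0$. □

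*Proof that $\Delta\ge\lambda$ in the EGARCH example.* The state has finite variance and $h(x_0)\ge h(b|\eta_0|)>-\infty$, so $h(x_0)$ is finite. Because $\beta b\le0$ and $b\neq0$, the map $F(\cdot,s)$ is strictly monotone for $s\ne0$. Put $\ell=E\log|D_1|$, which is finite. A change of variables gives

$$h(x_j|s_{1:j})=h(x_{j-1}|s_{1:j})+\ell=h(x_{j-1}|s_{1:j-1})-I(x_{j-1};s_j|s_{1:j-1})+\ell.$$

The information term tends to $\Delta$, while the left side never exceeds $h(x_0)$. Thus $\Delta\ge\ell$, and so $\Delta\ge\ell_+=\lambda$. □

### 6.3 Proofs for the ARMA plus noise model

Put $J_n=I(x_0;y_{1:n})$. By stationarity and the Markov property, $I_{v,t}\le J_{t-v}$, and $J_n$ is nondecreasing and subadditive.

**Lemma 4.** *For each fixed $c>0$, both $J_n$ and $n\bar h-h(y_{1:n}|x_0)$ equal*

$$\sum_{j=1}^k\min(n\lambda_j,L)+o(L),$$

*uniformly in $n\le cL$. If no $\zeta_j$ has modulus one, there is a constant $C_0$ such that $J_n\le kL+C_0$ for all $n$ and all $\tau\le1$.*

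*Proof.* Write $s_{1:n}=H_nx_0+\Psi_n\eta_{1:n}$. Here $\Psi_n$ is the lower triangular Toeplitz matrix formed from the Taylor coefficients of $b/a$. It has determinant one, and its inverse is formed in the same way from the coefficients $\pi_j$ of $a/b$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\Psi_n^{-1}$. Then

$$h(y_{1:n}|x_0)=nh(\eta_1)+\frac12\sum_{j=1}^n\log(1+\tau^2\sigma_j^2).\tag{7}$$

We first estimate the $\sigma_j$. Partial fractions give $\pi_j=\pi_j^0+g'U^je$. The $k\times k$ matrix $U$ has as its eigenvalues the $\zeta_j$ outside the unit circle. The realization $(g,U,e)$ is minimal because $a(1/\zeta_j)\ne0$ for these roots. The remainder satisfies $\pi_j^0=O(j^q)$, and it is absolutely summable if there are no unit roots. Therefore

$$\Psi_n^{-1}=X_nU^{n-1}Y_n+Z_n,$$

where row $i$ of $X_n$ is $g'U^{i-n}$ and column $j$ of $Y_n$ is $U^{1-j}e$. The Toeplitz matrix $Z_n$ has entries $\pi^0_{i-j}$ for $i\ge j$ and $-g'U^{i-j}e$ for $i<j$. Thus $\|Z_n\|=O(n^{q+1})$, and $\|Z_n\|$ is bounded if there are no unit roots.

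The matrices $X_n'X_n$ and $Y_nY_n'$ are bounded and increase with $n$. By minimality, they are positive definite for $n\ge k$. The theorem of Yamamoto (1967) states that the $n$th root of the $j$th largest singular value of $U^n$ tends to the $j$th largest modulus of an eigenvalue of $U$. Weyl's inequalities now give

$$\sigma_j=e^{n\lambda_j+o(n)}\quad(j\le k),\qquad\sigma_j\le\|Z_n\|\quad(j>k).\tag{8}$$

It follows from (7) and (8) that, uniformly in $n\le cL$,

$$h(y_{1:n}|x_0)=nh(\eta_1)+\sum_{j\le k}(n\lambda_j-L)_++o(L).$$

Kolmogorov's prediction formula and Jensen's formula give $\bar h=h(\eta_1)+\sum_{j\le k}\lambda_j$. This proves the assertion about $n\bar h-h(y_{1:n}|x_0)$.

For $J_n$, it remains to show that $h(y_{1:n})=n\bar h+o(L)$ uniformly in $n\le cL$. The lower bound was shown in Section 6.2. For the upper bound, split the series into blocks of fixed length $m$ and use subadditivity of entropy. Then use $h(y_{1:m})\to h(s_{1:m})$ as $\tau\to0$, followed by $h(s_{1:m})/m\to\bar h$ as $m\to\infty$.

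For the last assertion, write

$$J_n=\tfrac12\log\det\{\mathrm{Id}+(\Psi_n\Psi_n'+\tau^2\mathrm{Id})^{-1}\mathrm{Cov}(H_nx_0)\}.$$

The matrix $\mathrm{Cov}(H_nx_0)$ has rank at most $d$. Its norm is at most $\|\mathrm{Cov}(s_{1:n})\|\le C_1$, because the spectral density is bounded. Hence

$$J_n\le\frac12\sum_{j\le\min(d,n)}\log\{1+C_1\min(\tau^{-2},\sigma_j^2)\}.$$

When there are no unit roots, (8) shows that this is at most $kL+C_0$. □

**Lemma 5.** *For the fully adapted filter with $N$ particles and any $0<\rho<1$,*

$$E(m_2^\rho)\le\sum_S\prod_{j=1}^{|S|}(1-\rho)^{-d/2}\exp\{\rho(J_{t_{j+1}-t_j}-\log N)\}.$$

*Proof.* Let $\nu_t$ be the standardized error in predicting $y_t$ from $y_{1:t-1}$. These variables are independent standard normals. Fix $v<t$ and put $\nu=\nu_{v+1:t}$.

Given $(y_{1:v},x_v)$, the vector $\nu$ is normal with mean $\mu$ and covariance $\mathrm{Id}-\Gamma$, where $\Gamma=\mathrm{Cov}(\mu)$. The mean $\mu$ is linear in $x_v-E(x_v|y_{1:v})$. Thus $\Gamma$ is nonrandom, has rank at most $d$, and contains $\mu$ in its range almost surely. Also, $I_{v,t}=-\frac12\log\det(\mathrm{Id}-\Gamma)$.

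The quantity $r_{v,t}(x_v)$ is the ratio of this normal density to the standard normal density, evaluated at $\nu$. The factors corresponding to the orthogonal complement of the range of $\Gamma$ cancel. Therefore

$$r_{v,t}(x_v)\le\exp(J_{t-v}+\chi_{v,t}/2),$$

where $\chi_{v,t}$ is the squared length of the projection of $\nu$ on that range.

The variable $\chi_{v,t}$ is a function of $y$ alone and is chi-squared with at most $d$ degrees of freedom. These variables are independent for disjoint blocks. Since $m_2=E(e^{z_F}|y)$, Lemma 2 gives

$$m_2\le\sum_S\prod_{j=1}^{|S|}N^{-1}\exp(J_{t_{j+1}-t_j}+\chi_{t_j,t_{j+1}}/2).$$

Now use $(\sum a_i)^\rho\le\sum a_i^\rho$ and $E\exp(\rho\chi_{v,t}/2)\le(1-\rho)^{-d/2}$. □

*Proof of Theorem 4.* Part (i) is immediate if $\alpha\ge k$, because $K\ge0$. Otherwise put $r=\lfloor\alpha\rfloor+1$ and $n=\lfloor L/\lambda_r\rfloor$. Equation (6) and Lemma 4 give

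$$\liminf K/T\ge(r-\alpha)\lambda_r+\sum_{j>r}\lambda_j=\Lambda(\alpha).$$

For Part (ii), fix $0<\delta<\alpha/3$. Put $\alpha'=\alpha-3\delta$ and $\omega_j=\min\{1,(j-\alpha')_+\}$. Then $\sum_j(1-\omega_j)\le\alpha'$, and so

$$\sum_j\min(n\lambda_j,L)\le\sum_j\{\omega_jn\lambda_j+(1-\omega_j)L\}\le n\Lambda(\alpha')+\alpha'L.$$

Take $c=(2k+1)/\delta$ and $m=\lfloor cL\rfloor$. Lemma 4 controls $J_n$ for $n\le m$. For $n>m$, subadditivity gives $J_n\le2nJ_m/m\le\delta n$ when $\tau$ is small. Also, $\log N\ge(\alpha-\delta)L$ eventually. Hence, for small $\tau$ and all $n$,

$$J_n-\log N\le n\{\Lambda(\alpha')+\delta\}-\delta L.$$

Lemma 5 with $\rho=1/2$ gives

$$E(m_2^{1/2})\le e^{T\{\Lambda(\alpha')+\delta\}/2}(1+2^{d/2}\tau^{\delta/2})^T.$$

By Jensen's inequality and (2),

$$\limsup T^{-1}E\log\mathrm{IF}\le\Lambda(\alpha')+\delta.$$

Let $\delta\to0$. Together with Part (i) and $K\le E\log\mathrm{IF}$, this proves both limits.

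For Part (iii), put $G=T(\log T)^{d/2}$ and $\rho=1-1/\log T\ge1/2$. If $N\ge e^{C_0}\tau^{-k}G$, Lemmas 4 and 5 give

$$E\log m_2\le\frac T\rho\log\{1+(\log T)^{d/2}G^{-\rho}\}\le2G^{1/\log T}\le2e^{1+d/2}.$$

Equation (2) completes the proof. □
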